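\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm,times}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\SSE}{\operatorname{SSE}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\deferred}{\noindent\textbf{Proof.} Given in the Appendix.\medskip}
\newcommand{\done}{\hfill\rule{0.5em}{0.5em}}

\begin{document}

\title{A direct proof of posterior propriety for linear mixed models with two--piece normal random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rubio's conditions for the propriety of the posterior in linear mixed models with two--piece normal random effects were obtained by reduction to a theorem of Sun, Tsutakawa and He on normal random effects. We give a short, self-contained proof that needs no such reduction and includes the normal case. The marginal likelihood is bounded above and below by products of one-dimensional integrals, and the conditions are read off from the factors.
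\\
\\
\noindent{\it keywords:} Improper priors; Marginal likelihood; Two--piece normal; Variance components.
\end{abstract}

\section{Introduction}

A linear mixed model (LMM) describes a response ${\bf y}\in\mathbb R^n$ through
\begin{equation}\label{LMM}
{\bf y}={\bf X}\bm\beta+{\bf Z}{\bf u}+\bm\varepsilon,\qquad
\bm\varepsilon\mid\sigma_0\sim N_n({\bf 0},\sigma_0^2{\bf I}_n),
\end{equation}
where ${\bf X}$ is a known $n\times p$ matrix of rank $p<n$ and ${\bf Z}$ is a known $n\times q$ matrix. The vector $\bm\beta$ holds the fixed effects. The random effects ${\bf u}$ are independent of $\bm\varepsilon$ and come in $r$ blocks ${\bf u}_i\in\mathbb R^{q_i}$, with $q_1+\dots+q_r=q$ and one scale parameter $\sigma_i$ per block. A widely used improper prior for this model is
\begin{equation}\label{Prior}
\pi(\bm\beta,\sigma_0,\dots,\sigma_r)\propto\prod_{i=0}^r\sigma_i^{-2a_i-1}\exp(-b_i/\sigma_i^2),
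\end{equation}
and one must check that it leads to a proper posterior, that is, to a finite marginal likelihood.

For normal random effects, \cite{HC96} treated the case $b_0=\dots=b_r=0$, and \citet[Theorem 2]{S01} treated the general prior (\ref{Prior}). In this line of work $\bm\beta$ and ${\bf u}$ are integrated out exactly. This leaves a determinant that couples all the scale parameters, which has to be controlled by eigenvalue inequalities and then integrated over $(\sigma_0,\dots,\sigma_r)$. \cite{RH12} reached propriety, under different conditions, through a drift analysis of the Gibbs sampler. \citet[Theorem 1]{R15} extended the result of \cite{S01} to two--piece normal random effects. His proof compares the model with two normal models and applies the theorem of \cite{S01} to each, so the whole normal analysis is part of it. The results of \cite{FOS97} and \cite{RS18} allow arbitrary random effects, but they need the marginal prior of ${\bf u}$ to be proper, which excludes $a_i\le0$ for $i\ge1$.

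Here we prove Rubio's theorem from first principles, using no earlier propriety result. The integral over ${\bf u}$ is estimated rather than evaluated, so the coupled determinant never appears and one argument serves for all design matrices. Section \ref{TPNRE} states the theorem, outlines the proof and identifies the ideas taken from earlier work. Section \ref{Other} notes that the same proof covers random effects with bounded densities, and Section \ref{Disc} comments on the necessary conditions. The proofs are collected in the Appendix.

\section{The model with two--piece normal random effects}\label{TPNRE}

Let $a(\cdot)$ and $b(\cdot)$ be positive differentiable functions on $\Gamma\subset\mathbb R$, and write
\[
h(\gamma)=\min\{a(\gamma),b(\gamma)\},\qquad H(\gamma)=a(\gamma)+b(\gamma).
\]
With $\phi$ the standard normal density, the two--piece normal distribution $\text{TPN}(0,\sigma,\gamma)$ has density \citep{AGQ05}
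\begin{equation}\label{TPN}
s(u\mid\sigma,\gamma)=\frac{2}{\sigma H(\gamma)}\times
\begin{cases}
\phi\big(u/[\sigma b(\gamma)]\big), & u<0,\\
\phi\big(u/[\sigma a(\gamma)]\big), & u\ge0.
\end{cases}
\end{equation}
We complete the model (\ref{LMM})--(\ref{Prior}) by taking
\begin{equation}\label{Hier}
u_{ij}\mid\sigma_i,\gamma_i\stackrel{ind.}{\sim}\text{TPN}(0,\sigma_i,\gamma_i),\qquad j=1,\dots,q_i,\quad i=1,\dots,r,
\end{equation}
and multiplying (\ref{Prior}) by proper priors $\pi(\gamma_1),\dots,\pi(\gamma_r)$. Put
\[
{\bf P}={\bf I}_n-{\bf X}({\bf X}^\top{\bf X})^{-1}{\bf X}^\top,\qquad
t=\rank({\bf PZ}),\qquad
\SSE=\min_{\bm\beta,{\bf u}}\|{\bf y}-{\bf X}\bm\beta-{\bf Zu}\|^2.
\]

\begin{theorem}[\citealp{R15}]\label{Main}
In the model (\ref{LMM})--(\ref{Hier}), assume that $h<m$ and $H>M$ on $\Gamma$ for some constants $m,M>0$. Label the following conditions, where those with a free index $i$ are required for every $i=1,\dots,r$:
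\begin{enumerate}
\item[(a)] $b_i>0$, or $a_i<b_i=0$;
\item[(b1)] $q_i+2a_i>0$;
\item[(b2)] $q_i+2a_i>q-t$;
\item[(c1)] $n-p+2\sum_{i=0}^r a_i>0$;
\item[(c2)] $n-p+2a_0+2\sum_{i=1}^r\min(0,a_i)>0$;
\item[(d)] $\int_\Gamma h(\gamma_i)^{q_i+2a_i}H(\gamma_i)^{-q_i}\pi(\gamma_i)\,d\gamma_i<\infty$;
\item[(e)] $\int_\Gamma H(\gamma_i)^{2a_i}\pi(\gamma_i)\,d\gamma_i<\infty$.
\end{enumerate}
Then:
\begin{enumerate}
\item Under (a), (b2), (c2) and (e), the posterior is proper for every sample with $2b_0+\SSE>0$.
\item If the posterior is proper for some sample, then (a), (b1), (c1) and (d) hold. If in addition $t=q$ or $r=1$, then (b2) holds.
\end{enumerate}
\end{theorem}

\deferred

This statement contains both cases of Theorem 1 in \cite{R15}. The choice $a(\cdot)=b(\cdot)\equiv1$ gives the theorem of \cite{S01} for independent normal random effects.

The original says ``for almost any sample'' in part 1, and \cite{R15} explains that this refers to the condition $2b_0+\SSE>0$. The condition holds for all ${\bf y}$ if $b_0>0$, and for almost all ${\bf y}$ if $b_0=0$ and $p+t<n$. We state it explicitly because it cannot be dropped. For instance, take normal effects with $n=q=3$, $r=1$, ${\bf X}=(1,1,1)^\top$, ${\bf Z}={\bf I}_3$, $a_0=b_0=b_1=0$ and $a_1=-1/2$. Then (a), (b2), (c2) and (e) hold, but $\SSE\equiv0$. For every sample the likelihood of $(\bm\beta,\sigma_0,\sigma_1)$ has a positive limit as $\sigma_0\to0$, so it is not integrable against $d\sigma_0/\sigma_0$.

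The proof uses only two properties of the density (\ref{TPN}), both immediate:
\begin{equation}\label{Bounds}
s(u\mid\sigma,\gamma)\le\frac{1}{\sigma H(\gamma)}\quad\text{for all }u,
\qquad
s(u\mid\sigma,\gamma)\ge\frac{2\phi(1)}{\sigma H(\gamma)}\quad\text{for }|u|\le\sigma h(\gamma).
\end{equation}
For sufficiency we pick $t$ random effects whose columns in ${\bf PZ}$ are linearly independent. When one of them is more dispersed than the errors, we replace its density by the constant in the first bound, so that it integrates out like a fixed effect. All other random effects integrate to one. Condition (b2) then has a plain meaning: it ensures that more than $-2a_i$ of the chosen effects lie in block $i$. For necessity we restrict ${\bf u}$ to a product of balls and apply the second bound. This gives a single inequality that displays all the necessary conditions.

Several ingredients have precedents. The rescalings of $\sigma_i$ by $H(\gamma_i)$ and $h(\gamma_i)$, and the use of $m$ and $M$, are from \cite{R15}. Bounding the residual sum of squares below by $\SSE$ and integrating out a proper distribution for ${\bf u}$ is the idea behind Theorem 1 of \cite{FOS97}. Conditioning on some coordinates and bounding the density of the others is a standard way to estimate concentration functions. Rank deficiency has also been handled by singling out part of the random effects, for binary responses by \cite{WR18} and in a convergence analysis under proper priors by \cite{CH26}. Our contribution is to combine these steps so that they replace the normal theory altogether.

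\section{Sufficient conditions for bounded densities}\label{Other}

Since the sufficiency argument sees only the height of the random effects density, it needs no assumption on the tails.

\begin{corollary}\label{Bounded}
Replace the density in (\ref{Hier}) by $\sigma_i^{-1}g(u/\sigma_i\mid\gamma_i)$, where the densities $g(\cdot\mid\gamma)$ are bounded by a common constant $C$. Under (a), (b2) and (c2), the posterior is proper for every sample with $2b_0+\SSE>0$.
\end{corollary}

\deferred

Theorem 2 of \cite{R15}, which covers skew--normal effects, concerns the case where $g$ is at most a constant multiple of $\phi$. Corollary \ref{Bounded} also admits Laplace, logistic and Student-$t$ effects.

\section{Discussion}\label{Disc}

Theorem \ref{Main} rests on the two bounds (\ref{Bounds}) and a count of dimensions, and normality of the random effects plays no special part. The lower bound in the proof also gives slightly more than the theorem asks for.

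\begin{remark}\label{C2}
In part 2 of Theorem \ref{Main}, (c1) can be replaced by the stronger condition (c2).
\end{remark}

\deferred

Suppose, for example, that $H$ is constant, as it is for normal effects and for $\{a(\gamma),b(\gamma)\}=\{1-\gamma,1+\gamma\}$. If $2b_0+\SSE>0$, and $t=q$ or $r=1$, then the posterior is proper exactly when (a), (b2) and (c2) hold.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{Main}}

Write ${\bf v}={\bf Py}$, $\nu=n-p+2a_0$ and ${\bf W}={\bf PZ}=({\bf W}_1:\dots:{\bf W}_r)$, where ${\bf W}_i$ has $q_i$ columns. Then $\SSE=\min_{\bf u}\|{\bf v}-{\bf Wu}\|^2$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on $\sigma_0$, $\bm\sigma=(\sigma_1,\dots,\sigma_r)$ or $\bm\gamma=(\gamma_1,\dots,\gamma_r)$. All integrands are nonnegative, so we may integrate in any order.

After the normal integral over $\bm\beta$, the marginal likelihood is a constant multiple of
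\begin{equation}\label{Marg}
f({\bf y})=\int L\;\sigma_0^{-\nu-1}e^{-b_0/\sigma_0^2}
\prod_{i=1}^r\left[\sigma_i^{-2a_i-1}e^{-b_i/\sigma_i^2}\pi(\gamma_i)\right]
d\sigma_0\,d\bm\sigma\,d\bm\gamma,
\end{equation}
where
\[
L=\mathbb E\exp\left(-\frac{\|{\bf v}-{\bf Wu}\|^2}{2\sigma_0^2}\right)
\]
and the expectation is over ${\bf u}$ distributed as in (\ref{Hier}). We shall bound $f({\bf y})$ in terms of the integrals
\[
J(k,\alpha,c)=\int_0^\infty\max(1,x)^{-k}\,x^{-2\alpha-1}e^{-c/x^2}\,dx,\qquad k,\alpha,c\in\mathbb R.
\]
The behaviour of the integrand at infinity and at zero shows that
\begin{equation}\label{J}
J(k,\alpha,c)<\infty\iff k+2\alpha>0\ \text{ and }\ (c>0\ \text{ or }\ \alpha<c=0).
\end{equation}

\paragraph{Sufficiency.}
Choose $t$ linearly independent columns of ${\bf W}$, and let $t_i$ be the number of them in ${\bf W}_i$. Only $q-t$ columns are left out, so (b2) gives
\begin{equation}\label{Count}
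t_i\ge q_i-(q-t)>-2a_i.
\end{equation}
Fix $(\sigma_0,\bm\sigma,\bm\gamma)$ and put $x_i=\sigma_iH(\gamma_i)$. Let $K$ index the chosen columns that lie in blocks with $x_i>\sigma_0$, and let ${\bf W}_K$ and ${\bf u}_K$ be the corresponding parts of ${\bf W}$ and ${\bf u}$. Condition on the coordinates of ${\bf u}$ outside $K$, and let $\widehat{\bf u}_K$ minimise $\|{\bf v}-{\bf Wu}\|$ over ${\bf u}_K$. By Pythagoras' theorem,
\[
\|{\bf v}-{\bf Wu}\|^2\ge\SSE+\|{\bf W}_K({\bf u}_K-\widehat{\bf u}_K)\|^2.
\]
By independence and (\ref{Bounds}), the conditional density of ${\bf u}_K$ is at most $\prod_{i:\,x_i>\sigma_0}x_i^{-t_i}$. Since ${\bf W}_K$ has independent columns, $\int\exp\{-\|{\bf W}_K{\bf w}\|^2/(2\sigma_0^2)\}\,d{\bf w}=C_K\sigma_0^{|K|}$ with $C_K<\infty$ (and $C_\emptyset=1$). There are finitely many possible sets $K$, so
\begin{equation}\label{UpperL}
L\lesssim e^{-\SSE/(2\sigma_0^2)}\prod_{i=1}^r\min(1,\sigma_0/x_i)^{t_i}.
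\end{equation}

Now set $k_i=\min\{t_i,\ \max(0,-2a_i)+\delta\}$ and $k=k_1+\dots+k_r$. By (c2) we can fix $\delta>0$ so small that $k<\nu$, and (\ref{Count}) gives $k_i+2a_i>0$. As $0\le k_i\le t_i$,
\[
\min(1,\sigma_0/x_i)^{t_i}\le\min(1,\sigma_0/x_i)^{k_i}\le\frac{\max(1,\sigma_0)^{k_i}}{\max(1,x_i)^{k_i}}.
\]
Insert this and (\ref{UpperL}) in (\ref{Marg}), and change variables from $\sigma_i$ to $x_i$. Since $b_i\ge0$ and $\sigma_i\le x_i/M$, we obtain
\[
f({\bf y})\lesssim J\Big(-k,\frac\nu2,b_0+\frac{\SSE}{2}\Big)
\prod_{i=1}^r\left[J(k_i,a_i,b_iM^2)\int_\Gamma H(\gamma_i)^{2a_i}\pi(\gamma_i)\,d\gamma_i\right].
\]
By (\ref{J}), the first factor is finite because $k<\nu$ and $2b_0+\SSE>0$, and $J(k_i,a_i,b_iM^2)$ is finite because $k_i+2a_i>0$ and (a) holds. The remaining integrals are finite by (e).

\paragraph{Necessity.}
Suppose that $f({\bf y})<\infty$. Let $\rho_i=\rank({\bf W}_i)$, consider only $\sigma_0\ge1$, and this time put $x_i=\sigma_ih(\gamma_i)/\sigma_0$. Let $B_i\subset\mathbb R^{q_i}$ be the product of two balls centred at the origin: one of radius $\sigma_0x_i/2$ in $\ker{\bf W}_i$, and one of radius $\sigma_0\min(1,x_i)/2$ in its orthogonal complement. The volume of $B_i$ is a constant multiple of
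\[
\sigma_0^{q_i}\,x_i^{q_i-\rho_i}\min(1,x_i)^{\rho_i}=[\sigma_ih(\gamma_i)]^{q_i}\max(1,x_i)^{-\rho_i}.
\]
On $B_i$ we have $\|{\bf u}_i\|\le\sigma_ih(\gamma_i)$, so by (\ref{Bounds}) the density of ${\bf u}_i$ is $\gtrsim[\sigma_iH(\gamma_i)]^{-q_i}$ there. On $B_1\times\dots\times B_r$, the ratio $\|{\bf v}-{\bf Wu}\|/\sigma_0$ is at most the constant $\|{\bf v}\|+\sum_i\|{\bf W}_i\|$, where $\|{\bf W}_i\|$ is the operator norm. Restricting the expectation to this set therefore gives
\begin{equation}\label{LowerL}
L\gtrsim\prod_{i=1}^r\left[\frac{h(\gamma_i)}{H(\gamma_i)}\right]^{q_i}\max(1,x_i)^{-\rho_i}.
\end{equation}
The right side has a positive limit as $\sigma_i\to0$, so $b_i<0$ would make (\ref{Marg}) infinite. Hence $b_1,\dots,b_r\ge0$.

Insert (\ref{LowerL}) in (\ref{Marg}) and change variables from $\sigma_i$ to $x_i$. Since $\sigma_i\ge x_i/m$ and $e^{-b_0/\sigma_0^2}\ge e^{-|b_0|}$, we obtain
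\begin{equation}\label{Lower}
f({\bf y})\gtrsim\int_1^\infty\frac{d\sigma_0}{\sigma_0^{1+\nu+2(a_1+\dots+a_r)}}\;
\prod_{i=1}^r\left[J(\rho_i,a_i,b_im^2)
\int_\Gamma\frac{h(\gamma_i)^{q_i+2a_i}}{H(\gamma_i)^{q_i}}\pi(\gamma_i)\,d\gamma_i\right].
\end{equation}
Every factor is positive, so every factor is finite. The first gives (c1), and the integrals over $\Gamma$ give (d). By (\ref{J}), the factors $J$ give (a) and
\[
\rho_i+2a_i>0,\qquad i=1,\dots,r.
\]
As $\rho_i\le q_i$, this implies (b1), which coincides with (b2) when $t=q$. When $r=1$ we have $\rho_1=t$ and $q_1=q$, so the last display is (b2) itself. \done

\subsection*{Proof of Corollary \ref{Bounded}}

The first bound in (\ref{Bounds}) holds for the new density with $H\equiv1/C$. This is the only property of the density used in the sufficiency argument. We may take $M=1/(2C)$, and (e) holds because the priors $\pi(\gamma_i)$ are proper. \done

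\subsection*{Proof of Remark \ref{C2}}

For each block with $a_i\ge0$, replace $x_i$ in (\ref{LowerL}) by $\sigma_ih(\gamma_i)$. Since $\sigma_0\ge1$, this does not decrease $x_i$, so (\ref{LowerL}) remains true, and we still have $\sigma_i\ge x_i/m$. The change of variables now produces no power of $\sigma_0$ from these blocks. Thus (\ref{Lower}) holds with $\sum_{i=1}^r\min(0,a_i)$ in place of $a_1+\dots+a_r$, and its first factor gives (c2). \done

\end{document}
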